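# PI-SIGMA NEURAL NETWORKS WITH SMOOTHING $L_{1/2}$ REGULARIZATION: EXAMPLES OF NON-ISOLATED MINIMIZERS AND NON-CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines how far a convergence theorem of Mohamed, Wu and Liu for pi-sigma neural networks with smoothing $L_{1/2}$ regularization can be improved. That theorem obtains convergence of the weights by assuming finitely many stationary points, and it gives no rate. We consider at least three summation units, a smoothing parameter at most $1/16$ and a small regularization parameter, and construct three kinds of finite training sets, with targets adapted to the regularization parameter. First, for every $C^2$ activation with positive derivative, the global minimizers can form finitely many copies of any nonempty compact real algebraic set. Second, the finiteness assumption cannot be deleted. For certain $C^\infty$ activations arbitrarily close to the logistic function, an open set of initial weights and all small learning rates, the training outputs converge while the weights accumulate on a whole closed curve. Third, with the logistic function and all assumptions in force, the distance to the limit after $m$ steps can be at least of order $m^{-\alpha}$, where $\alpha$ is exponentially small in the size of the problem.

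**Key words:** *pi-sigma neural network, offline gradient method, smoothing $L_{1/2}$ regularization, non-convergence, lower bound*

## 1. Introduction

A pi-sigma neural network (PSNN) [16] multiplies several linear forms of its input and passes the product through an activation function. To prune such a network, one may add the $L_{1/2}$ regularizer [18] to its error function. Smoothing versions of this regularizer were developed in [7, 11] and applied to PSNNs by Mohamed, Wu and Liu [15].

The convergence theorem of [15] has a weak part and a strong part. The weak part says that the error decreases and its gradient tends to zero. The strong part says that the weights converge, provided that they stay in a compact set with finitely many stationary points. Assumptions of this kind are common in the subject. A weaker one, used in [17], asks that the coordinate projections of the stationary set have no interior points.

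There are reasons to hope that regularization makes such assumptions unnecessary. For linear least squares with an $L_q$ penalty, $0<q<1$, Hu, Li, Meng and Yang [9] prove that the local minimizers are finite in number for all data and have quadratic growth. They deduce linear convergence of descent methods to these points. For neural networks, a quadratic penalty with generic coefficients isolates the stationary points [5, 13]. Ordinary weight decay leaves continua of minimizers in linear networks [5], but these come from rotations, which do not preserve the $L_{1/2}$ penalty. Finally, for analytic activations and small learning rates, the Kurdyka–Łojasiewicz theory gives convergence of bounded weights without any finiteness assumption [1, 2].

The closest negative results that we know are the following. Christof [6] shows that regularized training problems can have more than one global minimizer. Bertschinger et al. [3] encode polynomial systems in the exact fitting problem for ReLU networks without regularization. Absil, Mahony and Andrews [1] give a smooth "Mexican hat" function with a non-convergent gradient trajectory. That function is designed freely, whereas the only free function in a network error is the univariate activation.

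We show that the regularized PSNN error can have an arbitrary compact algebraic set of minimizers, non-convergent bounded iterates, or very slow convergence. The main difficulty is that the penalty tends to select isolated points from a family of networks that fit the data equally well. The new ingredient is a family of weights, shared by three summation units, along which fixed residuals cancel the gradient of the square-root penalty exactly. We combine it with four known ideas: encoding polynomials by elementary operations, as in Mnëv's theorem [14]; the augmented Lagrangian [8]; a spiral valley [1]; and repeated squaring, as in examples for the Łojasiewicz inequality [10].

Section 2 recalls the learning method, and Section 3 states three theorems. A small explicit example is given in Section 4. Section 5 contains the proofs, and Section 6 concludes.

## 2. Offline gradient method with smoothing $L_{1/2}$ regularization

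### 2.1 Error function and weight update

The network has $p$ inputs and $n$ summation units, with weights $\omega=(\omega_1,\dots,\omega_n)$, $\omega_j\in\mathbb R^p$. Its output at $x\in\mathbb R^p$ is $g(P(\omega,x))$, where
$$P(\omega,x)=\prod_{j=1}^n(\omega_j\cdot x).$$
We write $\sigma(t)=1/(1+e^{-t})$ for the logistic function. The smoothing function of [15] is
$$f(t)=\begin{cases}|t|,&|t|\ge a,\\ -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8},&|t|<a.\end{cases}$$
It is positive, even and $C^2$. It is analytic away from $\pm a$, and $f(t)\ge|t|$ by convexity.

For a training set $\{x^l,O^l\}_{l=1}^L$, put $P_l(\omega)=P(\omega,x^l)$ and
$$E(\omega)=\frac12\sum_{l=1}^L\big(O^l-g(P_l(\omega))\big)^2+\lambda R(\omega),\qquad R(\omega)=\sum_{j,i}f^{1/2}(\omega_{ji}).\tag{1}$$
The offline gradient method is
$$\omega^{m+1}=\omega^m-\eta\nabla E(\omega^m),\qquad m=0,1,\dots\tag{2}$$

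### 2.2 Symmetries and valleys

Permuting the units does not change $P$. Neither does a *rescaling* $\omega_j\mapsto c_j\omega_j$ with $\prod_jc_j=1$. Permutations, and rescalings with all $|c_j|=1$, also preserve $R$.

A connected smooth submanifold $M$ is called a *valley* of a $C^2$ function if, at each point of $M$, the gradient vanishes and the Hessian is positive semidefinite with kernel equal to the tangent space. The function is then constant on $M$. By Taylor's formula, near each point of $M$ it exceeds this constant by at least a positive multiple of $\operatorname{dist}(\cdot,M)^2$.

## 3. Main results

We restate the assumptions of [15], where they are called Propositions 1–4.

**Condition 1.** The functions $g,g',g''$ are bounded.

**Condition 2.** The numbers $\omega_j^m\cdot x^l$ are bounded.

**Condition 3.** $0<\eta<2/(C_1\lambda+C_2)$, for the constants specified in [15]. They depend only on $a$, the size of the problem and the preceding bounds.

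**Condition 4.** The iterates lie in a compact set $\Phi$ containing only finitely many stationary points of $E$.

Theorem 5 of [15] asserts that $E(\omega^m)$ decreases and $\nabla E(\omega^m)\to0$ under Conditions 1–3, and that $\omega^m$ converges under Conditions 1–4.

**In all three theorems, $n\ge3$ and $0<a\le1/16$ are fixed.** The input dimension $p$ is part of the construction.

**Theorem 1.** *Let $g\in C^2(\mathbb R)$ satisfy $g'>0$, and let $V\subset\mathbb R^d$ be a nonempty compact real algebraic set. There are training inputs $x^1,\dots,x^L$ and test inputs $\tilde x^1,\dots,\tilde x^d$ such that, for every sufficiently small $\lambda>0$, targets $O^l\in g(\mathbb R)$ can be chosen with the following properties.*

*(i) The set of global minimizers of $E$ is a disjoint union of finitely many compact sets. The map $\omega\mapsto(P(\omega,\tilde x^1),\dots,P(\omega,\tilde x^d))$ sends each of them homeomorphically onto $V$.*

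*(ii) All global minimizers have the same training outputs and the same penalty.*

By the Nash–Tognoli theorem [4, Chapter 14], $V$ can be diffeomorphic to any closed manifold. Already for a circle, Condition 4 and its weakening in [17] fail on every set containing the minimizers. These minimizers compute different functions, so network symmetries do not account for them.

**Theorem 2.** *Let $K\ge1$ be an integer. For every sufficiently small $\lambda>0$ there is a finite training set, with targets in $(0,1)$, that has the following property. For every $\varepsilon>0$ there is a $C^\infty$ activation $g$, equal to $\sigma$ outside a compact subset of $(0,\infty)$, with*
$$g'>0,\qquad \|g-\sigma\|_{C^K}<\varepsilon,$$
*and there are a smooth simple closed curve $\Gamma$, a nonempty open set $\mathcal U$ and $\eta_0>0$ such that, whenever $\omega^0\in\mathcal U$ and $0<\eta\le\eta_0$:*

*(i) Conditions 1–3 hold, $E(\omega^m)$ decreases and $\nabla E(\omega^m)\to0$;*

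*(ii) the set of limit points of $\{\omega^m\}$ is $\Gamma$;*

*(iii) every training output converges, but at a fixed test input the output crosses $1/2$ infinitely often and has no limit.*

Thus Condition 4 cannot be deleted from the theorem of [15]. The analyticity that allows one to dispense with it [2] cannot be replaced by infinite differentiability together with $C^K$ closeness to $\sigma$.

**Theorem 3.** *Let $g=\sigma$ and let $k\ge1$ be an integer. For every sufficiently small $\lambda>0$ there is a training set with targets in $(0,1)$ and $p,L\le C(n)k$ that has the following property. There are a strict local minimizer $\omega^*$, a nonempty open set $\mathcal U$ and constants $c_0,\eta_0>0$ such that, whenever $\omega^0\in\mathcal U$ and $0<\eta\le\eta_0$, Conditions 1–4 hold, $\omega^m\to\omega^*$, and*
$$\|\omega^m-\omega^*\|\ge c_0\,(1+\eta m)^{-1/(2^{k+1}-2)}\qquad\text{for all }m\ge0.$$

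Hence Conditions 1–4 imply no power rate for the weights with an exponent independent of the problem size.

Some restriction on $n$ is needed in Theorems 1 and 2. If $n=1$, the training outputs at a stationary point determine $\nabla R$. Since $(f^{1/2})'$ takes each value finitely often, only finitely many stationary points can share their training outputs.

## 4. A numerical example

The mechanism can be seen with three inputs, three units and four samples. Let $g=\sigma$ and
$$\omega_j=\big(s_j^2,\ (1-s_j)^2,\ 1\big),\qquad j=1,2,3,$$
where $s_j\in(1/4,3/4)$ and
$$s_1s_2s_3=(1-s_1)(1-s_2)(1-s_3)=\tfrac19.\tag{3}$$
These equations define a curve through $(1/2,1/3,2/3)$. Along it, the products $P_l$ for the inputs in Tab. I have constant values $z_l$. Choose
$$O^l=\sigma(z_l)+\frac{\lambda\varsigma_l}{2z_l\sigma'(z_l)}.$$

| $x^l$ | $\omega_j\cdot x^l$ | $z_l$ | $\varsigma_l$ | $O^l$ for $\lambda=0.001$ |
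|---|---|---|---|---|
| $(1,-1,1)$ | $2s_j$ | $8/9$ | $1$ | $0.7114$ |
| $(-1,1,1)$ | $2(1-s_j)$ | $8/9$ | $1$ | $0.7114$ |
| $(-1,-1,1)$ | $2s_j(1-s_j)$ | $8/81$ | $-1$ | $0.5044$ |
| $(0,0,1)$ | $1$ | $1$ | $1$ | $0.7336$ |

**Tab. I** *Four samples with a curve of stationary points. The targets are shown rounded.*

The gradient of the squared error with respect to $\omega_j$ is
$$-\frac\lambda2\sum_{l=1}^4\frac{\varsigma_lx^l}{\omega_j\cdot x^l}=-\frac\lambda2\Big(\frac1{s_j},\frac1{1-s_j},1\Big)=-\lambda\nabla_{\omega_j}R.$$
So every point of the curve is stationary. At the test input $(1,-1,0)$, the solutions with $s_1=2/5$ and $s_1=3/5$ give $P=2/135$ and $P=-2/135$, and hence opposite classes.

## 5. Proofs

We first prove five lemmas. Lemmas 4–6 assemble copies of the curve (3) into a valley that computes prescribed polynomials. Lemma 7 describes a gradient step near a valley, and Lemma 8 perturbs the activation.

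For $(s,\delta)\in\mathbb R^2$ put
$$A_1=s,\quad A_2=1-s,\quad A_3=s(1-s)-\delta,\quad A_4=s^2+\delta,\quad A_5=(1-s)^2+\delta.$$
Let $\zeta_1=\zeta_2=1/9$ and $\zeta_3=\zeta_4=\zeta_5=1/81$. The *cell equations* are
$$\prod_{j=1}^3A_k(s_j,\delta_j)=\zeta_k,\qquad k=1,\dots,5.\tag{4}$$

**Lemma 4.** *There are an open interval $J\ni1/2$ and a nonzero polynomial $H$ with the following properties.*

*(i) For $s_1\in J$ and $\delta_1=0$, Eq. (4) has exactly two real solutions, both analytic in $s_1$. In each, $\delta_2=\delta_3=0$ and $s_1,s_2,s_3$ are distinct points of $(1/4,3/4)$.*

*(ii) At these solutions, the linearization of Eq. (4) forces $\dot\delta_1=\dot\delta_2=\dot\delta_3=0$ and determines $\dot s_2,\dot s_3$ from $\dot s_1$.*

*(iii) Every real solution of Eq. (4) satisfies $H(s_1,\delta_1)=0$.*

*Proof.* Given the first two equations, the other three are equivalent to
$$\prod_j\Big(1-\frac{\delta_j}{s_j(1-s_j)}\Big)=\prod_j\Big(1+\frac{\delta_j}{s_j^2}\Big)=\prod_j\Big(1+\frac{\delta_j}{(1-s_j)^2}\Big)=1.\tag{5}$$

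(i) If $\delta_1=0$, Eq. (5) becomes
$$-\delta_2\delta_3=-\delta_2s_3(1-s_3)-\delta_3s_2(1-s_2)=\delta_2s_3^2+\delta_3s_2^2=\delta_2(1-s_3)^2+\delta_3(1-s_2)^2.$$
Subtraction gives $\delta_2s_3+\delta_3s_2=0$ and $\delta_2(1-s_3)+\delta_3(1-s_2)=0$. Thus $\delta_3=-\delta_2$ and $\delta_2(s_3-s_2)=0$. It follows that $\delta_2^2=\delta_2(s_3^2-s_2^2)=0$.

Eq. (3) now determines $s_2s_3$ and $s_2+s_3$ as rational functions of $s_1$. At $s_1=1/2$ the resulting quadratic has the simple roots $1/3$ and $2/3$. This proves (i) for a small $J$.

(ii) Linearizing Eq. (5) gives
$$\sum_j\frac{\dot\delta_j}{s_j^2}\Big(\frac{s_j}{1-s_j}\Big)^i=0,\qquad i=0,1,2,$$
a nonsingular Vandermonde system. The remaining equations are $\sum_j\dot s_j/s_j=\sum_j\dot s_j/(1-s_j)=0$. They determine $\dot s_2,\dot s_3$ because $s_2\ne s_3$.

(iii) Let $\mathbf A_j=(A_1,A_2,A_3)^{\mathrm T}$, evaluated at $(s_j,\delta_j)$. The matrix $S=\frac12(\mathbf A_2\mathbf A_3^{\mathrm T}+\mathbf A_3\mathbf A_2^{\mathrm T})$ has rank at most two. Put $Z_k=\zeta_k/A_k(s_1,\delta_1)$. Since $A_1+A_2=1$, $A_4=A_1-A_3$ and $A_5=A_2-A_3$, Eq. (4) gives $S_{kk}=Z_k$ for $k\le3$ and
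$$2S_{12}=1-Z_1-Z_2,\qquad 2S_{13}=Z_1+Z_3-Z_4,\qquad 2S_{23}=Z_2+Z_3-Z_5.$$
So $\det S=0$ is a rational equation in $(s_1,\delta_1)$. It is not an identity: for $s_1=1/3$ and $\delta_1\to-1/9$, only $Z_4$ is unbounded, and $\det S=-Z_2Z_4^2/4+O(|Z_4|)$. Clearing denominators gives $H$. □

**Construction of the inputs.** A *program* is a list of polynomials $q_1,\dots,q_N$ in $\xi\in\mathbb R^d$ such that $q_i=\xi_i$ for $i\le d$, and each later entry is an affine function of earlier entries or the square of an earlier entry. Since $4uv=(u+v)^2-(u-v)^2$, any finite family of polynomials occurs in a program.

Fix a program and a closed ball $B\subset\mathbb R^d$. Let $Q=1+\deg H$. A *cell* is a triple of integers $\gamma=(i,\alpha,\beta)$ with $1\le i\le N$ and $1\le\alpha,\beta\le Q$. There are $G=NQ^2$ cells. Choose $\kappa>0$ so that $\frac12+\kappa(\alpha q_i(\xi)+\beta)\in J$ for all cells and all $\xi\in B$.

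Take $p=n+6G$. Name the standard basis vectors $\mathbf e_j$ for $j\le n$, and $\mathbf e^\pm_{\gamma j}$ for cells $\gamma$ and $j\le3$. Unit $j$ *owns* the basis vectors with index $j$. Put $b_j=\mathbf e_j$ for $j\le3$ and $b_j=\mathbf e_j/(G+1)^2$ for $j>3$.

Call $\omega$ *normalized* if each $\omega_j$ is supported on the vectors that unit $j$ owns and $\omega_j\cdot b_j=1$. Normalized weights have global coordinates $(s_{\gamma j},\delta_{\gamma j})$, defined by $\omega_j\cdot\mathbf e^+_{\gamma j}=A_4$ and $\omega_j\cdot\mathbf e^-_{\gamma j}=A_5$. They satisfy $\omega_j\cdot X^k_{\gamma j}=A_k(s_{\gamma j},\delta_{\gamma j})$, where, with the subscripts $\gamma j$ omitted,
$$X^1=\frac{b_j+\mathbf e^+-\mathbf e^-}2,\quad X^2=\frac{b_j-\mathbf e^++\mathbf e^-}2,\quad X^3=\frac{b_j-\mathbf e^+-\mathbf e^-}2,\quad X^4=\mathbf e^+,\quad X^5=\mathbf e^-.$$
For $\gamma=(i,\alpha,\beta)$ define
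$$u_\gamma=\frac{s_{\gamma1}-\frac12-\kappa\beta}{\kappa\alpha},\qquad w_\gamma=u_\gamma^2+\frac{\delta_{\gamma1}}{(\kappa\alpha)^2},$$
and abbreviate $u_i=u_{(i,1,1)}$, $w_i=w_{(i,1,1)}$. Both $u_\gamma$ and $w_\gamma$ are affine in $A_1$ and $A_4$. Thus, on normalized weights, every affine function of these quantities equals $\omega_1\cdot v$ for a fixed $v$ supported on the vectors owned by unit 1. In particular, write $u_i=\omega_1\cdot v_i$. Then
$$P(\omega,\tilde x^i)=u_i,\qquad\text{where }\tilde x^i=v_i+b_2+\dots+b_n.\tag{6}$$

Each training input $x^l$ will have a *nominal value* $z_l$. The *constraint* $(j,v)$ consists of the $n$ inputs $v+t\sum_{k\ne j}b_k$, $t=1,\dots,n$, all with nominal value $0$. On the affine space where the matrix $(\omega_j\cdot b_k)$ is the identity, their products are
$$(\omega_j\cdot v)\prod_{k\ne j}(\omega_k\cdot v+t).\tag{7}$$
The product over $k$ is nonzero for at least one of the $n$ values of $t$. On this affine space, therefore, attaining the nominal values is equivalent to $\omega_j\cdot v=0$. At a solution, the linearized equations are equivalent to $\dot\omega_j\cdot v=0$.

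We use four groups of inputs.

- **(S1)** The inputs $\sum_jt_jb_j$ for $t\in\{-n,\dots,n\}^n$, with nominal values $\prod_jt_j$.
- **(S2)** The constraints $(j,\mathbf e^\pm_{\gamma j'})$ for all $\gamma$ and $j\ne j'$.
- **(S3)** The inputs $\sum_{j\le3}t_jX^k_{\gamma j}+\sum_{j>3}t_jb_j$ for all $\gamma$, $k\le5$ and $t\in\{\pm1\}^n$, with nominal values $\zeta_k\prod_jt_j$.
- **(S4)** Constraints $(1,v)$ expressing $u_\gamma=u_i$ and $w_\gamma=w_i$ for each $\gamma=(i,\alpha,\beta)$. For each $i>d$, one more constraint expresses $u_i=w_{i'}$ if $q_i=q_{i'}^2$, and otherwise the affine relation defining $q_i$, with $u$ in place of $q$.

Let $\mathcal F=\{\omega:P_l(\omega)=z_l\text{ for all }l\}$.

**Lemma 5.**

*(i) Every point of $\mathcal F$ is obtained from a normalized point of $\mathcal F$ by a rescaling and a permutation. At a normalized point of $\mathcal F$ we have $u_i=q_i(\xi)$ for all $i$, where $\xi=(u_1,\dots,u_d)$. The normalized points of $\mathcal F$ with $\xi\in B$ form $2^G$ disjoint analytic graphs over $B$, called sheets.*

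*(ii) At a point of a sheet, the common kernel of the differentials $dP_l$ is the sum of the tangent space of the sheet and the space $\{(\tau_1\omega_1,\dots,\tau_n\omega_n):\sum_j\tau_j=0\}$.*

*(iii) On the sheets, every nonzero weight exceeds $a$, each unit has $\sum_i|\omega_{ji}|^{1/2}=G+1$, and $R$ has a constant value $R_*$. There are constants $\mu_l$ such that $\nabla R=\sum_l\mu_l\nabla P_l$ on all sheets.*

*Proof.* (i) By (S1), the polynomials $\prod_j\big(\sum_kt_k\,\omega_j\cdot b_k\big)$ and $\prod_jt_j$ agree on a grid of side $2n+1$. Their degrees are at most $n$, so they are equal. By unique factorization, a permutation and a rescaling turn $(\omega_j\cdot b_k)$ into the identity matrix. Then (S2) says that $\omega$ is normalized, and (S3) gives Eq. (4) in each cell. By (S4),
$$(s_{\gamma1},\delta_{\gamma1})=\Big(\tfrac12+\kappa(\alpha u_i+\beta),\ \kappa^2\alpha^2(w_i-u_i^2)\Big).$$
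If $w_i\ne u_i^2$, Lemma 4(iii) shows that $H$ has $Q$ distinct zeros on each of $Q$ distinct horizontal lines. Since $\deg H<Q$, this forces $H=0$, a contradiction. Hence $w_i=u_i^2$ and all $\delta_{\gamma1}$ vanish. Induction along the program gives $u_i=q_i(\xi)$.

For $\xi\in B$, Lemma 4(i) leaves exactly two choices in each cell. Every combination of choices satisfies (S1)–(S4).

(ii) Both stated spaces lie in the kernel. Conversely, let $\dot\omega$ lie in the kernel. Linearizing (S1) gives the polynomial identity
$$\sum_{j,k}(\dot\omega_j\cdot b_k)\,t_k\prod_{j'\ne j}t_{j'}=0.$$
So $\dot\omega_j\cdot b_k=0$ for $j\ne k$, and the numbers $\tau_j=\dot\omega_j\cdot b_j$ sum to zero. Subtract $(\tau_j\omega_j)_j$ from $\dot\omega$. By (S2), the remainder is tangent to the space of normalized weights. By Lemma 4(ii), it has all $\dot\delta_{\gamma j}=0$ and is determined by the $\dot s_{\gamma1}$. By (S4) and $\dot w_i=2u_i\dot u_i$, these are determined by $\dot u_1,\dots,\dot u_d$. The possible remainders thus form a space of dimension at most $d$, which must be the tangent space.

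(iii) Each cell contributes the weights $s^2$ and $(1-s)^2$ to each of the first three units. Both exceed $1/16$, and their square roots sum to $1$. The weight on $\mathbf e_j$ is $1$ for $j\le3$ and $(G+1)^2$ for $j>3$. All other weights vanish. This proves the first sentence.

For any vectors $y_1,\dots,y_n$, expanding the product gives
$$\Pi(\omega):=2^{-n}\sum_{t\in\{\pm1\}^n}t_1\cdots t_n\,P\Big(\omega,\sum_kt_ky_k\Big)=\operatorname{per}\,(\omega_j\cdot y_k)_{j,k},$$
where $\operatorname{per}$ is the permanent. Where this matrix is diagonal and invertible, $\nabla_{\omega_j}\Pi=\Pi\,y_j/(\omega_j\cdot y_j)$.

Let $\Pi_0$ correspond to $(b_1,\dots,b_n)$ and $\Pi_{\gamma k}$ to $(X^k_{\gamma1},X^k_{\gamma2},X^k_{\gamma3},b_4,\dots,b_n)$. These are fixed linear combinations of the $P_l$. We claim that, on the sheets,
$$2\nabla R=\nabla\Pi_0+\sum_\gamma\big(9\nabla\Pi_{\gamma1}+9\nabla\Pi_{\gamma2}-81\nabla\Pi_{\gamma3}\big).$$
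The zero weights contribute nothing to the left side, because $f'(0)=0$. For a unit $j>3$, both sides equal $\mathbf e_j/(G+1)$. For $j\le3$, the claim follows from $\nabla_{\omega_j}\Pi_0=\mathbf e_j$ and the identity
$$\frac{X^1}{s}+\frac{X^2}{1-s}-\frac{X^3}{s(1-s)}=\frac{\mathbf e^+}{s}+\frac{\mathbf e^-}{1-s}.\qquad\square$$

We now choose the targets
$$O^l=g(z_l)+\lambda\nu_l,\qquad \nu_l=\mu_l/g'(z_l).\tag{8}$$
Put $\rho_l=g(P_l)-g(z_l)$ and $\Lambda=R-R_*-\nu\cdot\rho$. Expanding Eq. (1) gives
$$E=\text{const}+\tfrac12\|\rho\|^2+\lambda\Lambda.\tag{9}$$
By Lemma 5, the functions $\rho$, $\Lambda$ and $\nabla\Lambda$ vanish on the sheets.

**Lemma 6.** *Let $g\in C^2$ and $g'>0$. For all sufficiently small $\lambda>0$, the targets (8) lie in $g(\mathbb R)$ and the interior of every sheet is a valley of $E$.*

*Proof.* The first claim holds because $g(\mathbb R)$ is open. On a sheet, $\nabla E=0$ and $\nabla^2E=(d\rho)^{\mathrm T}d\rho+\lambda\nabla^2\Lambda$. Both terms annihilate tangent vectors.

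Suppose that positivity on normal vectors fails along a sequence $\lambda\to0$. By compactness, at some point of a sheet there is a unit normal vector $v$ with $d\rho\,v=0$ and $v^{\mathrm T}\nabla^2\Lambda\,v\le0$. By Lemma 5(ii), $v$ is a tangent vector plus $(\tau_j\omega_j)_j$, with $\sum_j\tau_j=0$ and $\tau\ne0$.

Along the curve $(e^{\tau_jt}\omega_j)_j$ we have $\rho=0$ and, for small $t$, $\Lambda=(G+1)\sum_j(e^{\tau_jt/2}-1)$. Since $\nabla\Lambda=0$ at $t=0$,
$$v^{\mathrm T}\nabla^2\Lambda\,v=\frac{G+1}4\sum_j\tau_j^2>0,$$
a contradiction. □

**Lemma 7.** *Let $M$ be a valley of a function $E_0$ that is $C^\infty$ near $M$. Let $\mathcal K\subset M$ be compact, and let $\pi$ be the nearest-point projection onto $M$, which is smooth near $\mathcal K$. There are $c,\delta_0,\eta_0>0$ such that, if*
$$\pi\omega\in\mathcal K,\qquad\|\omega-\pi\omega\|\le\delta\le\delta_0,\qquad\|F\|\le c\delta,\qquad0<\eta\le\eta_0,$$
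*then $\omega^+=\omega-\eta(\nabla E_0(\omega)+F)$ satisfies*
$$\|\omega^+-\pi\omega^+\|\le(1-c\eta)\delta.\tag{10}$$
*Moreover, for each fixed smooth function $\chi$ on $M$, with tangential gradient $\nabla_M\chi$, we have uniformly*
$$\chi(\pi\omega^+)-\chi(\pi\omega)=-\eta\,\nabla_M\chi(\pi\omega)\cdot F+O(\eta\delta^2).\tag{11}$$

*Proof.* Write $v=\omega-\pi\omega$ and $\mathcal H=\nabla^2E_0(\pi\omega)$. Then
$$\nabla E_0(\omega)=\mathcal Hv+O(\delta^2),\qquad\text{with }v\text{ and }\mathcal Hv\text{ normal to }M.\tag{12}$$
Choose $c$ and $\eta_0$ so that the nonzero eigenvalues of $\mathcal H$ lie in $[3c,1/\eta_0]$ throughout $\mathcal K$. Then
$$\|\omega^+-\pi\omega\|\le(1-3c\eta)\delta+c\eta\delta+O(\eta\delta^2),$$
which gives Eq. (10) for small $\delta_0$.

The step has length $O(\eta\delta)$, and along it $\nabla(\chi\circ\pi)=\nabla_M\chi(\pi\omega)+O(\delta)$. Since $\nabla_M\chi(\pi\omega)$ is orthogonal to $\mathcal Hv$, Eq. (11) follows. □

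**Lemma 8.** *Let $K\ge1$, $\lambda>0$, and let $t_*$ be irrational. There is a finite family of pairs $(t_i,O_i)\in\mathbb R\times(0,1)$, in which one $t_i$ equals $t_*$ and the others are rational, with the following property. Let $\phi$ be any $C^\infty$ function that vanishes at $0$ together with all its derivatives. Then there is a $C^\infty$ function $g$ such that*
$$\frac12\sum_i\big(O_i-g(e^{t_i}Y)\big)^2+\lambda nY^{1/(2n)}=\text{const}+\phi(Y^{1/n}-1)\tag{13}$$
*for $Y$ near $1$. The difference $g-\sigma$ can be taken arbitrarily small in $C^K$ and supported arbitrarily close to $e^{t_*}$.*

*Proof.* Put $\Sigma(t)=\sigma(e^t)$ and $\ell=\frac12(\frac34-\Sigma)^2$. All derivatives of positive order of these functions decay at least exponentially at $\pm\infty$. Since $\ell(\pm\infty)=1/32$, we have $\int_{\mathbb R}\ell^{(j)}=0$ for all $j\ge1$. The functions $\Sigma',\dots,\Sigma^{(K)}$ are linearly independent, because the Fourier transform of the positive function $\Sigma'$ is nonzero near $0$.

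Take one pair $(t_*,O_*)$ with $\Sigma(t_*)<O_*<1$. For a large integer $I$, add the pairs
$$t_i=i/I,\qquad O_i=\frac34+\sum_{k=1}^K\beta_k\Sigma^{(k)}(t_i),\qquad|i|\le I^2.$$
Let $\Psi(t)$ be the left side of Eq. (13) for $g=\sigma$ and $Y=e^t$. The $i$-th added pair contributes $\ell(t_i+t)-(O_i-\frac34)\Sigma(t_i+t)$, up to a constant. Convergence of Riemann sums gives, as $I\to\infty$,
$$\frac1I\Psi^{(j)}(0)=o(1)-\sum_{k=1}^K\beta_k\Big(\int_{\mathbb R}\Sigma^{(j)}\Sigma^{(k)}+o(1)\Big),\qquad1\le j\le K,$$
where the $o(1)$ terms do not depend on $\beta$. The Gram matrix is invertible. So the equations $\Psi^{(j)}(0)=0$, $1\le j\le K$, have a solution $\beta=o(1)$. Fix $I$ so large that all $O_i\in(0,1)$.

Let $\chi$ be a compactly supported smooth function equal to $1$ near $0$. The function
$$D_T(t)=\chi(Tt)\big[\Psi(0)-\Psi(t)+\phi(e^{t/n}-1)\big]$$
has $C^K$ norm $O(1/T)$ as $T\to\infty$, because the bracket and its first $K$ derivatives vanish at $0$. For $t$ in a small neighbourhood of $0$ and large $T$, define
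$$g(e^{t_*+t})=O_*-\sqrt{\big(O_*-\Sigma(t_*+t)\big)^2+2D_T(t)},$$
and put $g=\sigma$ elsewhere. For large $T$, this is a smooth perturbation of the required size and support. Near $t=0$ it adds $D_T$ to the term of $(t_*,O_*)$ and leaves the other terms unchanged. This gives Eq. (13). □

### 5.1 Proof of Theorem 1

By taking a sum of squares, write $V=\{h=0\}$ for one polynomial $h$. Use a program with $q_N=h$ and a ball $B$ containing $V$ in its interior. Add the constraint $(1,v_N)$ to (S1)–(S4), with $\mu_l=0$ for its inputs, and use the targets (8). Eq. (9) still holds with the enlarged vector $\rho$.

Since $g$ is injective, Lemma 5(i) shows that the zeros of $\rho$ are exactly the rescaled and permuted sheet points with $\xi\in V$. Consider such a zero, with rescaling factors $c_j$. The inequality $f(t)\ge|t|$ and the arithmetic–geometric mean inequality give
$$R\ge R_*+(G+1)\Big(\sum_j|c_j|^{1/2}-n\Big)\ge R_*.\tag{14}$$
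Moreover, $R=R_*$ exactly when all $|c_j|=1$.

Hence $\mathcal M=\{\rho=0,\ R=R_*\}$ consists of $n!\,2^{n-1+G}$ disjoint compact sets. By Eq. (6), the map in (i) sends each of them homeomorphically onto $V$, and (ii) holds on $\mathcal M$. It remains to show that, for small $\lambda$,
$$\tfrac12\|\rho\|^2+\lambda\Lambda>0\qquad\text{outside }\mathcal M.\tag{15}$$

Fix a value $\lambda_1$ to which Lemma 6 applies. By that lemma and symmetry, $\frac12\|\rho\|^2+\lambda_1\Lambda\ge0$ on an open set $\mathcal N\supset\mathcal M$, since the added constraint only increases this expression. For $\lambda<\lambda_1$ we obtain
$$\tfrac12\|\rho\|^2+\lambda\Lambda\ge\tfrac12(1-\lambda/\lambda_1)\|\rho\|^2\qquad\text{on }\mathcal N.$$
Together with Eq. (14), this proves Eq. (15) in $\mathcal N$.

Suppose that Eq. (15) fails at points outside $\mathcal N$ along a sequence $\lambda\to0$. Since $R\ge0$, these points satisfy $\frac12\|\rho\|^2\le\lambda(R_*+\|\nu\|\|\rho\|)$, so $\rho\to0$. They also satisfy $\Lambda\le0$, so $R\le R_*+o(1)$. As $R$ is coercive, a subsequence converges. By Eq. (14) its limit lies in $\mathcal M$, which is impossible because $\mathcal N$ is open. □

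### 5.2 Proof of Theorem 2

**The training set.** Let $\xi=(y,\xi_2,\xi_3)$, and let $B$ be the ball of radius $2$ about the origin. Take a program containing
$$h_0=1+y,\qquad h_1=1+y+y^3\xi_2,\qquad h_2=1+y+y^3\xi_3,\qquad h_3=\xi_2^2+\xi_3^2-1.$$
Apply Lemma 6 with the activation $\sigma$, and fix one sheet.

Append three input coordinates with basis vectors $\mathbf e'_0,\mathbf e'_1,\mathbf e'_2$, and put $Y_k=\prod_j(\omega_j\cdot\mathbf e'_k)$. For $k=0,1,2$, apply Lemma 8 and add the samples $(e^{t_i/n}\mathbf e'_k,\,O_i)$. Use three distinct irrational numbers $t_*$ whose exponentials differ from all $z_l$.

Finally, add four constraints $(1,v)$ with targets $1/2$. On the sheet they express $h_3=0$ and $\omega_1\cdot\mathbf e'_k=h_k$ for $k=0,1,2$.

**The activation.** Define
$$\psi_1(r)=-\int_r^\infty te^{-t/4}\cos t\,dt,\qquad\psi_2(r)=-\int_r^\infty te^{-t/4}\sin t\,dt,$$
$$\psi_0(r)=2e^{-r/4}-\psi_1(r)-\psi_2(r).$$
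These functions and each of their derivatives are $O(re^{-r/4})$ as $r\to\infty$. Put $\phi_k(y)=\psi_k(1/y)$ for $y>0$ and $\phi_k(y)=0$ for $y\le0$. Then $\phi_k$ is $C^\infty$ and all its derivatives vanish at $0$.

Add to $\sigma$ the three perturbations that Lemma 8 provides for $\phi_0,\phi_1,\phi_2$. Take their supports disjoint and away from $0$, all $z_l$ and all other numbers $e^{t_i}$. Take them so small that $g'>0$ and $\|g-\sigma\|_{C^K}<\varepsilon$.

**The error function.** Consider weights near those for which the old coordinates lie on the sheet with $y=h_3=0$ and all new weights equal $1$. By Eq. (13), there we have
$$E=E_0+\Theta,\qquad\Theta=\sum_{k=0}^2\phi_k(Y_k^{1/n}-1).$$
Up to a constant, the smooth function $E_0$ is the sum of the error in Lemma 6, the squared residuals of the four new constraints, and the three terms
$$\lambda\Big(\sum_j(\omega_j\cdot\mathbf e'_k)^{1/2}-nY_k^{1/(2n)}\Big).$$
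With $\omega_j\cdot\mathbf e'_k=e^{2\tau_j}$, the last bracket is $\sum_je^{\tau_j}-ne^{(\tau_1+\dots+\tau_n)/n}$. The diagonal $\tau_1=\dots=\tau_n$ is a valley of this function. So, before the four constraints are added, the product of the sheet and the three diagonals is locally a valley of dimension six.

The kernel of a sum of positive semidefinite matrices is the intersection of their kernels. By Eq. (7), the four constraints therefore cut out a valley $M$ of $E_0$. It is a cylinder with coordinates $(y,\theta)$, where $|y|$ is small and $(\xi_2,\xi_3)=(\cos\theta,\sin\theta)$. Let $E_*$ be the value of $E_0$ on $M$, and let $\Gamma=M\cap\{y=0\}$.

For $y>0$ put $r=1/y$ and $\varphi=r-\theta$. On $M$ we have $Y_k^{1/n}=h_k$, so
$$\Theta=2e^{-r/4}+\sum_{k=1}^2\big[\psi_k(r+d_k)-\psi_k(r)\big],$$
$$d_1=\frac{-\cos\theta}{r+r^{-1}\cos\theta},\qquad d_2=\frac{-\sin\theta}{r+r^{-1}\sin\theta}.$$
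Writing each difference as $d_k\int_0^1\psi_k'(r+td_k)\,dt$, we obtain
$$\Theta|_M=e^{-r/4}\big(2-\cos\varphi+O(1/r)\big).\tag{16}$$
The first derivatives of the remainder in $r$ and $\theta$ are also $O(1/r)$. Hence, on $M$,
$$\Theta_r=e^{-r/4}\Big(\sin\varphi-\frac{2-\cos\varphi}4+O(1/r)\Big),\qquad\Theta_\theta=e^{-r/4}\big(-\sin\varphi+O(1/r)\big).\tag{17}$$

**Proof of (i).** Give $\omega$ the coordinates of $\pi\omega$, with $\theta$ lifted to $\mathbb R$. For a large $r_0$, let $\mathcal T$ be the region
$$r\ge r_0,\qquad|\varphi|\le\pi/2,\qquad\|\omega-\pi\omega\|\le\delta:=e^{-r/5}.$$
All estimates below are uniform for $\omega\in\mathcal T$ and small $\eta$.

On the segment from $\pi\omega$ to $\omega$ we have $1/(Y_k^{1/n}-1)=r+O(1/r)$. Thus $\nabla\Theta$ and $\nabla^2\Theta$ are $O(r^5e^{-r/4})=o(\delta)$ there. Consequently,
$$\nabla\Theta(\omega)=\nabla\Theta(\pi\omega)+O(\delta^2),\qquad E(\omega)-E_*=\Theta(\pi\omega)+O(\delta^2).\tag{18}$$
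Since $\delta^2=e^{-2r/5}$, Eq. (16) gives, for large $r_0$,
$$\tfrac12e^{-r/4}\le E(\omega)-E_*\le3e^{-r/4}.\tag{19}$$
We may assume that this also holds with $r_0-1$ in place of $r_0$.

Let $\omega^+$ be the next iterate, and let $\Delta$ denote the change in one step. Apply Lemma 7 with $F=\nabla\Theta(\omega)$ and $\chi=y$ or, locally, $\chi=\theta$. Eq. (18) and the formula $\nabla_M\Theta=-r^2\Theta_r\nabla_My+\Theta_\theta\nabla_M\theta$ give
$$\Delta y=\eta r^2\|\nabla_My\|^2\Theta_r+O(\eta e^{-r/4}),\qquad\Delta\theta=O(\eta r^2e^{-r/4}).$$
Here $\|\nabla_My\|$ is bounded above and away from zero. Since $\Delta r=-r^2\Delta y+O(r^3(\Delta y)^2)$, both $\Delta r$ and $\Delta\varphi$ have the form
$$-\eta r^4e^{-r/4}\|\nabla_My\|^2\Big(\sin\varphi-\frac{2-\cos\varphi}4+O(1/r)\Big).\tag{20}$$

For large $r_0$ we have $|\Delta\varphi|<\pi/6$. When $\pi/3\le|\varphi|\le\pi/2$, the bracket in Eq. (20) has the sign of $\varphi$. Hence $|\varphi^+|\le\pi/2$. We also have $|\Delta r|\le c\eta\le1$, so Eq. (10) gives
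$$\|\omega^+-\pi\omega^+\|\le(1-c\eta)e^{-r/5}\le e^{-r^+/5}.$$
Thus $\omega^+$ satisfies the last two conditions of $\mathcal T$, and $r^+\ge r_0-1$.

Choose $\eta_0$ so that also $\eta_0\|\nabla^2E\|\le1$ near $\Gamma$. Taylor's formula gives
$$E(\omega^+)\le E(\omega)-\frac\eta2\|\nabla E(\omega)\|^2.\tag{21}$$
Let $\mathcal U$ be the nonempty open set given by $r>r_0+8$, $|\varphi|<\pi/2$ and $\|\omega-\pi\omega\|<e^{-r/5}$. Suppose that $\omega^0\in\mathcal U$ and $\omega^0,\dots,\omega^m\in\mathcal T$. By Eqs. (19) and (21),
$$r(\omega^{m+1})\ge r(\omega^0)-4\ln6>r_0.$$
So all iterates lie in $\mathcal T$. This region is bounded and independent of $\eta$, so Conditions 1–3 hold after $\eta_0$ is decreased if necessary. Eq. (21) shows that the error decreases, and summing it gives $\nabla E(\omega^m)\to0$.

**Proof of (ii).** The tangent vector $\partial_r+\partial_\theta=-y^2\partial_y+\partial_\theta$ at $\pi\omega$ has bounded length. By Eqs. (12), (17) and (18), its inner product with $\nabla E(\omega)$ is
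$$\Theta_r+\Theta_\theta+O(\delta^2)=-\tfrac14e^{-r/4}\big(2-\cos\varphi+O(1/r)\big)\le-\tfrac15e^{-r/4}.$$
Since the gradients tend to zero, $r(\omega^m)\to\infty$. Hence the iterates approach $\Gamma$. The lifted angle $\theta=r-\varphi$ tends to infinity, while its increments tend to zero. Therefore every point of $\Gamma$ is a limit point.

**Proof of (iii).** On $\Gamma$, each training product has a constant value, namely some $z_l$, some $e^{t_i}$, or $0$. So the training outputs converge. By Eq. (6), $P(\omega,\tilde x^2)=\cos\theta$ on $\Gamma$. The output at $\tilde x^2$ thus has both $g(-1)<1/2$ and $g(1)>1/2$ as limit points. □

### 5.3 Proof of Theorem 3

Put $D=2^k$. Take $d=1$, $B=[-1,1]$ and the program $\xi,\xi^2,\xi^4,\dots,\xi^D$. Since $Q$ is an absolute constant, $G=O(k)$, and so $p,L\le C(n)k$. Let $E_0$ be the error in Lemma 6 with $g=\sigma$, and let $M$ be the interior of one sheet. Let $c$ be the constant of Lemma 7 for $\mathcal K=M\cap\{|\xi|\le1/2\}$.

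The function $\tilde P=P(\cdot,\tilde x^{k+1})$ equals $\xi^D$ on $M$. Add the sample $(\varepsilon^{1/n}\tilde x^{k+1},\,1/2)$, with $\varepsilon>0$ to be chosen. Then
$$E=E_0+\Theta,\qquad\Theta=\tfrac12\big(\sigma(\varepsilon\tilde P)-\tfrac12\big)^2.$$
Let $\omega^*$ be the point of $M$ with $\xi=0$. It is a strict local minimizer, because $M$ is a valley of $E_0$ and $\Theta$ vanishes on $M$ only at $\omega^*$.

Near $\omega^*$, write $\xi=\xi(\pi\omega)$ and consider the region
$$\xi>0,\qquad\|\omega-\pi\omega\|\le\delta:=\xi^D.\tag{22}$$
There $\tilde P=O(\delta)$, so $\nabla\Theta$ is a scalar of size $O(\varepsilon^2\delta)$ times $\nabla\tilde P$. The implied constants do not depend on $\varepsilon$. Fix $\varepsilon$ so small that $\|\nabla\Theta\|\le c\delta$ in this region.

The function $E$ is analytic near $\omega^*$. The Łojasiewicz inequality [12] therefore gives $|E-E(\omega^*)|^\vartheta\le C\|\nabla E\|$ near $\omega^*$, for some $C>0$ and $\vartheta\in(0,1)$. So $\omega^*$ is the only stationary point in any sufficiently small closed ball $\Phi$ about it.

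Let $\varrho$ be the radius of $\Phi$. Choose $\eta_0$ so that also $\eta_0\|\nabla^2E\|\le1$ on the concentric ball of radius $2\varrho$. A step from $\Phi$ then stays in the larger ball and satisfies Eq. (21). Suppose that $\omega^0\in\Phi$ and that $E(\omega^0)$ is below the minimum of $E$ on $\{\varrho\le\|\omega-\omega^*\|\le2\varrho\}$. Then the iterates stay in $\Phi$, their gradients tend to zero, and they converge to $\omega^*$. Conditions 1–4 hold for small $\eta_0$.

In the region (22) we have $\nabla_M\xi(\pi\omega)\cdot\nabla\tilde P(\omega)=O(\xi^{D-1})$. Eq. (11) gives
$$|\xi^+-\xi|\le C'\eta\,\xi^{2D-1}.$$
Since $D\ge2$, for a sufficiently small $\Phi$ this implies
$$\xi^+>0,\qquad(\xi^+)^D\ge(1-c\eta)\xi^D,\qquad(\xi^+)^{2-2D}\le\xi^{2-2D}+C''\eta.$$
By Eq. (10), the first two inequalities show that the iterates remain in the region (22) if they start there. Summing the third gives
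$$\xi(\pi\omega^m)\ge\big(\xi(\pi\omega^0)^{2-2D}+C''\eta m\big)^{-1/(2D-2)}.$$
Also $\xi(\pi\omega)=O(\|\omega-\omega^*\|)$. Take for $\mathcal U$ a small open ball about a point of $M$ with sufficiently small $\xi>0$. The stated bound follows. □

## 6. Conclusion

For PSNNs with at least three summation units, $a\le1/16$ and small $\lambda$, we have found limits to three natural improvements of the strong convergence theorem in [15]. The finiteness assumption does not follow from the smoothing $L_{1/2}$ penalty, since the global minimizers can reproduce any nonempty compact real algebraic set. It cannot be omitted for $C^\infty$ activations, even close to the logistic function. With the logistic function itself, the exponent in a power rate for the weights must be exponentially small in the problem size in the worst case.

These are worst-case results. The targets depend on $\lambda$, and the open sets of initial weights in Theorems 2 and 3 may be small. We make no claim about typical data. The case of exactly two summation units remains open.
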